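# Personalization Can Pay for Selection Bias: Minimax Regret in Hölder Bandits with Missing Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $A$-armed bandits whose bounded rewards are missing at random given $d$ covariates. The covariate density is bounded above and below, the inverse response probability is $\alpha$-Hölder with $\alpha>0$, and the conditional mean reward is $\beta$-Hölder with $\beta\ge0$. If $\alpha+\beta<d/2$, the gap between two arms cannot be estimated at rate $T^{-1/2}$, and no policy that acts before seeing the covariates has worst-case regret $\widetilde O(\sqrt T)$. I show that a policy that sees them first can pass this barrier. Suppose the arms are independent, or share their covariates and response probability. Then the minimax expected regret against the best arm is, up to a factor $T^{o(1)}$,
$$\sqrt{AT}+T^{1-r_1},\qquad r_1=\frac{\alpha+\beta}{\max\{2(\alpha+\beta),\ d-(\alpha-\beta)_+\}} .$$
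For fixed $A$, regret $\widetilde O(\sqrt T)$ is therefore attainable exactly when $\max\{2\alpha+2\beta,\,3\alpha+\beta\}\ge d$. The policy needs only an upper bound on $\alpha$ and $\beta$. With shared covariates and response probability and known $\alpha$, the threshold $\alpha\ge d/3$ also suffices for competing with any finite class of assignment rules, with no smoothness of rewards. The improvement disappears when arms share covariates but have different response probabilities.

## 1 Introduction

A decision-maker who learns from voluntary feedback observes a selected sample. Consider a platform that compares promotions through an optional survey. If the users who like one promotion are also the most willing to answer, the survey may rank the promotions incorrectly.

Palomba (2025) models this problem as a bandit in which missingness is ignorable given covariates. His DR-UCB algorithm debiases each arm's mean and then acts optimistically. Its $\widetilde O(\sqrt T)$ guarantee assumes that the product of two nuisance errors decays faster than the sampling error. In the Hölder model above, with rate-optimal nuisance estimators, this means $\alpha\beta>d^2/4$. Better estimators weaken the requirement, but root-$T$ estimation is impossible once $\alpha+\beta<d/2$ (Robins et al., 2009).

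I ask whether this limit on estimation is also a limit on decisions. It need not be when covariates are visible before the action, as user characteristics usually are. Selection bias requires rewards to vary with covariates, and a policy can profit from the same variation by treating users differently.

A heuristic calculation gives the rate. Split the covariate space into $k>T$ cubes. On each, perturb the response probability by $\pm\delta_q$ and the mean reward by $\pm\delta_f$, where $\delta_q=k^{-\alpha/d}$ and $\delta_f=k^{-\beta/d}$. Correlated signs create a bias of order $\delta_q\delta_f$ that the data cannot reveal. However, a fraction $T/k$ of users land in a cube that has been visited before. Acting on that single earlier observation earns about $\delta_f^2T/k$ per round. If $\alpha>\beta$, these earnings exceed the bias until $k\approx T\delta_f/\delta_q$. At that point the bias is only $T^{-(\alpha+\beta)/(d-\alpha+\beta)}$.

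I prove that this calculation gives the minimax exponent when arms are independent, or share their covariates and response probability. Take, for example, three covariates, a Lipschitz response probability bounded away from zero, and arbitrary measurable mean rewards. Every policy that ignores the current covariates, including DR-UCB with any nuisance estimators, has worst-case regret at least $T^{2/3-o(1)}$. No policy can estimate the gap between two arms to worst-case accuracy better than $T^{-1/3-o(1)}$. Yet the policy constructed here has regret $\widetilde O(\sqrt{AT})$.

The effect is not confined to the best-arm benchmark. With shared covariates and response probability, it extends to the usual contextual-bandit benchmark, the best rule in a finite class.

### 1.1 Related Work

The closest papers are Palomba (2025) and Mahrooghi et al. (2024). Both observe the auxiliary variable after the action. The former assumes nuisance rates, and the latter treats discrete auxiliary variables. I keep their benchmark and reveal the covariates before the action.

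The estimation barrier comes from Robins et al. (2008, 2009); see also Newey and Robins (2018). Gu et al. (2026) improve on product rates for black-box learners. Lower bounds under nonsmooth covariate densities appear in Aronow and Lopatto (2026), Hou and Li (2026), and Park (2026). Moment matching is used for treatment effects by Zeng et al. (2024). I claim neither that technique nor the estimation exponent $(\alpha+\beta)/d$ as new. The new element of the lower bound is its control of what personalization can earn.

Athey and Wager (2021) obtain root-$n$ policy regret under product-rate conditions. Luedtke and Chambaz (2017) show that regret can decay faster than estimation error at a fixed distribution, whereas the separation here is minimax. Koch et al. (2026) study gains from personalization under weak signals. I know of no earlier result that offsets selection bias with such gains, or that obtains the exponent $r_1$.

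The algorithms borrow several devices:

- play-the-winner (Robbins, 1952; Zelen, 1969);
- the recursion of Widrow and Hoff (1960), used like the matrix resampling of Neu and Olkhovskaya (2020);
- pair statistics for quadratic functionals (Bickel and Ritov, 1988);
- sampling of nearby points (Balcan et al., 2012);
- exploration without permanent elimination (Gupta et al., 2019);
- the exploration design of Dudík et al. (2011).

### 1.2 Organization of the Paper

Section 2 presents the model and the main algorithm. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement.

### 1.3 Notation

For $\gamma>0$, $\mathcal H(\gamma,B)$ is the set of functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $B$, and whose derivatives of the last order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $B$. The set $\mathcal H(0,B)$ contains all measurable functions bounded by $B$. The norm $|\cdot|$ is Euclidean or $\ell^2$.

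The constants $c,c'>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $(d,\alpha,\beta,B,s)$ introduced below. "Large $T$" means larger than such a constant. The symbol $\widetilde O$ also hides powers of $\ln T$. Throughout, $L=\lceil\ln^2T\rceil$.

## 2 Problem Setup and Preliminaries

**Setting.** There are $A$ arms and $T$ rounds, with $2\le A\le T$. Each round draws an independent copy of $(X_a,C_a,R_a)_{a\le A}$. Here $X_a\in[0,1]^d$ has law $P_a$, $C_a\in\{0,1\}$ indicates a response, and $R_a\in[0,1]$ is the reward. Write $\mathbf X=(X_a)_{a\le A}$.

**Assumption 1 (Ignorability).** For each arm, $\mathbb E[C_a\mid\mathbf X]=q_a(X_a)$ and $\mathbb E[R_a\mid\mathbf X,C_a]=f_a(X_a)$.

**Assumption 2 (Regularity).** For fixed $\alpha>0$, $\beta\ge0$ and $B\ge4$, each $P_a$ has a density with values in $[1/B,B]$, $w_a:=1/q_a\in\mathcal H(\alpha,B)$, and $f_a\in\mathcal H(\beta,B)$.

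All of $P_a,q_a,f_a$ are unknown. I consider three classes of bandits satisfying both assumptions.

- $\mathcal C_{\rm ind}$: the triples $(X_a,C_a,R_a)$ are independent across arms, as in Palomba (2025).
- $\mathcal C_{\rm com}$: the covariates and the response probability are common, so $X_1=\dots=X_A$ and $q_1=\dots=q_A$.
- $\mathcal C_{\rm dif}$: the covariates are common, but the $q_a$ may differ.

**Decision-maker.** In round $t$, a policy sees $\mathbf X_t$, chooses an arm $A_t$, and observes $C_{A_t,t}$ and $C_{A_t,t}R_{A_t,t}$. A policy is *blind* if its choice does not use $\mathbf X_t$. It may still use all past covariates. Every policy in Palomba (2025) is blind.

**Regret.** Let $\theta_a=\mathbb ER_a$, let $a^\star$ be a best arm, and let $\Delta_a=\theta_{a^\star}-\theta_a$. The regret is
$$\mathsf{Regret}_T=T\theta_{a^\star}-\mathbb E\sum_{t=1}^TR_{A_t,t}.$$
It can be negative for a policy that is not blind.

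**Goal.** I seek the minimax regret over each class. The two relevant exponents are
$$r_0=\min\Big\{\frac12,\frac{\alpha+\beta}d\Big\},\qquad r_1=\frac{\alpha+\beta}{\max\{2(\alpha+\beta),\ d-(\alpha-\beta)_+\}}.$$
Put $r=r_1$ for $\mathcal C_{\rm ind}$ and $\mathcal C_{\rm com}$, and $r=r_0$ for $\mathcal C_{\rm dif}$. Note that $r_1>r_0$ exactly when $\alpha>\beta$ and $\alpha+\beta<d/2$.

### 2.1 Algorithms

The policy is given $A$, $T$, $d$, an integer $s\ge\max\{\alpha,\beta\}$, and which of the three structures holds.

A *stage* is a block of $N$ rounds. It uses the partition of $[0,1]^d$ into $k=\lfloor(N/L^2)^{1/d}\rfloor^d$ equal cubes, called *cells*, of side $h=k^{-1/d}$. For $0\le j<L$, let $\mathcal I_j$ be the dyadic refinement with side $h_j=2^{-j}h$.

For $I\in\mathcal I_j$ with center $x_I$, set $\tilde x=(x-x_I)/h_j$ and
$$\Phi_I(x)=(3/4)^{d/2}\,(\tilde x^{\mathbf n})_{\mathbf n\in\mathbb N_0^d}\ \mathbb 1[x\in I],\qquad K(x,y)=\frac1L\sum_{j<L}\sum_{I\in\mathcal I_j}\langle\Phi_I(x),\Phi_I(y)\rangle .$$
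On $I\times I$ the inner product equals $(3/4)^d\prod_i(1-\tilde x_i\tilde y_i)^{-1}$. Hence $|\Phi_I|\le1$ and $|K|\le1$. Let $\phi_I$ be the subvector of $\Phi_I$ with total degree at most $s$.

**Procedure 1 (Cluster sampling).** The inputs are probabilities $(p_a)$ and a default arm.

Give each cell an independent label, equal to $a$ with probability $p_a$ and empty otherwise. In $\mathcal C_{\rm ind}$, each arm uses its own independent copy of this labelling. Arm $a$ *claims* a round if the cell containing $X_{a,t}$ has label $a$. It *owns* the round if it is the only claimant. In rounds with no owner, play the default arm.

Let $U_{a,Q}$ be a statistic of the first rounds owned by $a$ in cell $Q$, set to zero if there are too few. Its *aggregate* is
$$\frac1{p_a}\sum_{Q\text{ labelled }a}\widehat P_a(Q)\,U_{a,Q},$$
where $\widehat P_a(Q)$ is the fraction of the stage's rounds with $X_{a,t}\in Q$.

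An arm that is rarely explored thus receives few cells but many observations in each. Its bias does not depend on how often it is explored, which is why the policy need not know $\alpha$ and $\beta$.

**Procedure 2 (Local fit).** Given observations $(X_i,C_i,Z_i)_{i\le L+1}$ in a cell $Q$, set $\mathbf b_0=0$ and
$$\mathbf b_i=\mathbf b_{i-1}+C_i\,\phi_Q(X_i)\big(Z_i-\langle\phi_Q(X_i),\mathbf b_{i-1}\rangle\big),\qquad i\le L.$$
Return $U=\langle\phi_Q(X_{L+1}),\mathbf b_L\rangle$.

**Procedure 3 (Probe of $(a,b)$).** Toss a fair coin. Play $a$ on heads and $b$ on tails, and record a signal $Y$.

- In $\mathcal C_{\rm com}$, $Y=CR$ on heads and $Y=-CR$ on tails. Define $\tau_{ab}=f_a-f_b$.
- In $\mathcal C_{\rm ind}$, $Y=C(R-z)$ on heads and $Y=0$ on tails, where $z\in[0,1]$ is fixed before the stage. Define $\tau_{ab}=f_a-z$.

In both cases,
$$|Y|\le1,\qquad\mathbb E[Y\mid\mathbf X]=\tfrac12\,q_a(X_a)\,\tau_{ab}(X_a).\tag{1}$$

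**Procedure 4 (Local play-the-winner for $(a,b)$, $a\ne b$).** Sort arrivals into cells according to $X_a$. At each odd-numbered arrival $X$ in a cell, probe $(a,b)$ and obtain $Y$. At the next arrival $X'$ in that cell, play $a$ with probability $\frac12(1+YK(X,X'))$, and play $b$ otherwise.

**Algorithm 1.** Let $N_0=2^dAL^5$. If $T<16N_0$, play arbitrarily. Otherwise let $E$ be the largest integer with $2^{-E}T\ge4N_0$. Epoch $e=1,\dots,E$ has four stages of length $N_e=\lfloor2^{e-E-3}T\rfloor$. Start with leader $\ell=1$ and $D_a=0$ for all $a$. In each epoch, set
$$\eta=\sqrt{AL^3/k},\qquad\sigma_a=\eta+D_a/L,\qquad p_a=L^2/(k\sigma_a^2),$$
and proceed as follows.

1. *Estimate means (one stage).* Run Procedure 1 with default $\ell$, playing the owner of each owned round. Let $\hat\theta_a$ be the aggregate of the local fits with $Z=R$. Reset $\ell=\arg\max_a\hat\theta_a$. Put $\widehat\Delta_a=\hat\theta_\ell-\hat\theta_a$, and let $z$ be $\hat\theta_\ell$ clipped to $[0,1]$.
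2. *Estimate gains (one stage).* Run Procedure 1 with fresh labels and default $\ell$, probing $(a,\ell)$ in rounds owned by $a$. Let $\hat g_a$ be the aggregate of $4Y_1Y_2K(X_1,X_2)$, computed from the first two probes in each cell. Put $\widehat G_a=\hat g_a+\hat g_\ell$ for $a\ne\ell$, and $\widehat G_\ell=0$.
3. *Exploit (two stages).* Choose $b$ to maximize $\widehat G_b-100\widehat\Delta_b$. If $b=\ell$, play $\ell$ throughout. Otherwise run Procedure 4 for $(b,\ell)$ and then for $(\ell,b)$.
4. *Update.* Replace $D_a$ by $\widehat\Delta_a-\widehat G_a/L-2(\sigma_a+\sigma_\ell)$, clipped to $[0,1]$.

In $\mathcal C_{\rm dif}$, play $\ell$ throughout steps 2 and 3, and put $\widehat G_a=0$. The $O(N_0)$ rounds left after the last epoch are played arbitrarily.

## 3 Minimax Regret with Missing Feedback

### 3.1 Competing with the Best Arm

The analysis compares the bias of the local fit with the earnings of play-the-winner. Fix $(P,q,w)$ as in Assumption 2 and put $d\mu=q\,dP$. Let $\mathsf S_j$ be the $L^2(\mu)$ projection onto functions that are polynomials of degree at most $s$ on each cube of $\mathcal I_j$. For a function $\tau$ and a cell $Q$, define
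$$\mathsf{Bias}(\tau)=\int(\tau-\mathsf S_0\tau)\,dP,$$
$$G_Q(\tau)=\frac1{P(Q)^2}\iint_{Q\times Q}\tau(x)K(x,y)\tau(y)\,d\mu(x)\,d\mu(y),\qquad G(\tau)=\sum_QP(Q)G_Q(\tau).$$
Define $W_Q(\tau)$ like $G_Q(\tau)$, with $dP(y)$ in place of $d\mu(y)$. The quantity $G$ can be estimated from respondents. The quantity $W_Q$ measures earnings on all users, whether or not they respond.

**Lemma 1.** *Let $T$ be large, $L\le k\le T$, $s\ge\max\{\alpha,\beta\}$, and $\tau\in\mathcal H(\beta,2B)$. Then $G_Q(\tau)\ge0$ for every cell, and:*

*(i) $|\mathsf{Bias}(\tau)|\le L^4k^{-r_0}$;*

*(ii) $|\mathsf{Bias}(\tau)|\le G(\tau)/L+L^4k^{-r_1}$;*

*(iii) $W_Q(\tau)\ge G_Q(\tau)/2-L^4k^{-r_1}$ for every cell.*

Up to logarithms, any bias above $k^{-r_1}$ is therefore accompanied by a much larger gain, which the policy can both detect and collect.

**Theorem 1.** *Let $\mathcal C$ be one of the three classes, with its exponent $r$, and let $s\ge\max\{\alpha,\beta\}$. On every bandit in $\mathcal C$, Algorithm 1 satisfies*
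$$\mathsf{Regret}_T\lesssim(\ln T)^{10}\big(\sqrt{AT}+T^{1-r}\big).$$

The algorithm does not use $\alpha$, $\beta$ or $B$. The term $T^{1-r}$ does not grow with the number of arms.

### 3.2 Competing with a Class of Rules

Let $\Pi$ be a finite set of at least two measurable rules $\pi:[0,1]^d\to\{1,\dots,A\}$. With common covariates, write $f_\pi(x)=f_{\pi(x)}(x)$ and $V(\pi)=\int f_\pi\,dP$.

**Theorem 2.** *Consider $\mathcal C_{\rm com}$ with $\beta=0$, so that the mean rewards are arbitrary measurable functions. There is a policy, depending on $(A,T,d,\alpha,\Pi)$, such that on every bandit in this class*
$$T\max_{\pi\in\Pi}V(\pi)-\mathbb E\sum_{t=1}^TR_{A_t,t}\lesssim(\ln T)^{15}\Big(A\sqrt{T\ln|\Pi|}+T^{1-\alpha/\max\{2\alpha,\,d-\alpha\}}\Big).$$

### 3.3 Lower Bound

**Theorem 3.** *Let $\mathcal C$ be one of the three classes, with its exponent $r$, and let $T$ be large.*

*(a) Every policy satisfies*
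$$\sup_{\mathcal C}\mathsf{Regret}_T\gtrsim\sqrt{AT}+T^{1-r}e^{-c\sqrt{\ln T}}.$$
*For $\mathcal C_{\rm ind}$ and $\mathcal C_{\rm com}$ with $\alpha>\beta$, the exponential factor can be dropped.*

*(b) Suppose $\alpha+\beta<d/2$. Every blind policy satisfies $\sup_{\mathcal C}\mathsf{Regret}_T\gtrsim T^{1-r_0}e^{-c\sqrt{\ln T}}$. Under any policy, every estimator of $\theta_1-\theta_2$ has worst-case mean absolute error $\gtrsim T^{-r_0}e^{-c\sqrt{\ln T}}$.*

Theorems 1 and 3 determine the minimax regret in all three classes, jointly in $A$ and $T$, up to a factor $T^{o(1)}$.

Taking $\Pi$ to be the constant rules shows that the exponent of $T$ in Theorem 2 cannot be improved in general. For that choice of $\Pi$, an algorithm that draws a rule from $\Pi$ before seeing the covariates is blind. With arbitrary mean rewards, such algorithms need $\alpha\ge d/2$ to guarantee $\widetilde O(\sqrt T)$ regret, whereas $\alpha\ge d/3$ suffices without this restriction.

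The improvement fails in $\mathcal C_{\rm dif}$ because two arms can have nearly the same rough reward function and different response patterns. Their comparison is then biased, but personalization earns almost nothing.

## 4 Conclusion

In the Hölder models studied here, performing as well as the best arm can be polynomially easier than estimating the gaps between arms. This requires covariates to be observed before acting and the response probability to be the smoother nuisance. It occurs for independent arms and for arms with common covariates and response probability.

The algorithms establish rates, and their logarithmic factors are too large for direct use. I have not determined the sharp dependence on overlap, the exact subpolynomial factors, or the optimal dependence on $A$ in Theorem 2.

## References

Aronow, P. M., and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

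Athey, S., and S. Wager (2021). Policy learning with observational data. *Econometrica* 89.

Auer, P., N. Cesa-Bianchi, Y. Freund, and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.

Balcan, M.-F., E. Blais, A. Blum, and L. Yang (2012). Active property testing. *FOCS*.

Bickel, P., and Y. Ritov (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.

Dudík, M., D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, and T. Zhang (2011). Efficient optimal learning for contextual bandits. *UAI*.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Gupta, A., T. Koren, and K. Talwar (2019). Better algorithms for stochastic bandits with adversarial corruptions. *COLT*.

Hou, Y., and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

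Koch, B., W. Chou, A. Bibaut, and N. Kallus (2026). Policy learning with weak signals. arXiv:2610.10167.

Luedtke, A., and A. Chambaz (2017). Faster rates for policy learning. arXiv:1704.06431.

Mahrooghi, I., M. Moradi, S. Akbari, and N. Kiyavash (2024). Multi-armed bandits with missing outcome. arXiv:2411.05661.

Neu, G., and J. Olkhovskaya (2020). Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*.

Newey, W., and J. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Palomba, F. (2025). Sequential decision problems with missing feedback. arXiv preprint.

Park (2026). Work on the expected conditional covariance under rough design, as cited in arXiv:2612.45279.

Robbins, H. (1952). Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.* 58.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

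Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Widrow, B., and M. Hoff (1960). Adaptive switching circuits. *IRE WESCON Convention Record*.

Zelen, M. (1969). Play the winner rule and the controlled clinical trial. *J. Amer. Statist. Assoc.* 64.

Zeng, Z., S. Balakrishnan, Y. Han, and E. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

---

# Supplement

Since regret is at most $T$, I assume throughout that $T$ is large. Every stage used below satisfies $L\le k\le T$ and $kL^2\le N\le2^dkL^2$. Statements about a stage are conditional on the history before it.

## SA1 Auxiliary Lemmas

For $I\in\mathcal I_j$, write $M_I(\tau)=\int\tau\,\Phi_I\,d\mu\in\ell^2$.

**Lemma SA-1 (Local polynomials).** *Let $I\in\mathcal I_j$, let $p=\langle\mathbf c,\phi_I\rangle$, and let $\tau\in\mathcal H(\beta,2B)$. Then:*

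*(a) $|\mathbf c|^2\asymp\sup_Ip^2\asymp\mu(I)^{-1}\int_Ip^2d\mu$;*

*(b) $\|g-\mathsf S_jg\|_\infty\lesssim h_j^\gamma$ for $g\in\mathcal H(\gamma,2B)$ and $\gamma\in\{0,\alpha,\beta\}$;*

*(c) $|\int_Ip\tau\,d\mu|\lesssim\sup_I|p|\cdot|M_I(\tau)|$;*

*(d) $\int_I|\tau|\,d\mu\lesssim|M_I(\tau)|+h_j^\beta\mu(I)$.*

*Proof.* The density of $\mu$ lies in $[B^{-2},B]$, so (a) is equivalence of norms on polynomials after rescaling $I$. By (a), $\mathsf S_j$ is bounded in the supremum norm. It reproduces piecewise Taylor polynomials, which gives (b). Part (c) follows from (a) and Cauchy–Schwarz.

For (d), take $p=\mathsf S_j\tau$ on $I$. Then $\int_Ip^2d\mu=\int_Ip\tau\,d\mu$, so (a) and (c) give $\mu(I)\sup_I|p|\lesssim|M_I(\tau)|$. Bound $\tau-p$ by (b). ∎

**Lemma SA-2 (Local fit).** *Suppose the inputs of Procedure 2 are i.i.d., with $X\sim P(\cdot\mid Q)$, $\mathbb E[C\mid X]=q(X)$, and $\mathbb E[CZ\mid X]=q(X)f(X)$, where $|f|\le1$. Then*
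$$U^2\le\sum_{i\le L}C_iZ_i^2,\qquad\Big|\mathbb EU-\frac1{P(Q)}\int_Q\mathsf S_0f\,dP\Big|\le\frac1T.$$

*Proof.* Let $y=\langle\phi_Q(X_i),\mathbf b_{i-1}\rangle$. If $C_i=1$, then
$$|\mathbf b_i|^2-|\mathbf b_{i-1}|^2\le2y(Z_i-y)+(Z_i-y)^2\le Z_i^2.$$
This proves the first claim.

Write $\mathsf S_0f=\langle\mathbf b^*,\phi_Q\rangle$ on $Q$, and let $\Sigma=\mathbb E[C\phi_Q(X)\phi_Q(X)^\top]$. By Lemma SA-1(a), the eigenvalues of $\Sigma$ lie in $[c,1]$ and $|\mathbf b^*|\lesssim1$. Independence and the normal equations give
$$\mathbb E\mathbf b_i-\mathbf b^*=(\mathrm{Id}-\Sigma)(\mathbb E\mathbf b_{i-1}-\mathbf b^*).$$
Hence $|\mathbb E\mathbf b_L-\mathbf b^*|\lesssim(1-c)^L=o(1/T)$. The second claim follows because $X_{L+1}$ is independent of $\mathbf b_L$. ∎

**Lemma SA-3 (Cluster sampling).** *In Procedure 1, suppose $\sum_ap_a\le1/L$ and $kp_a\ge L$. Let $U_{a,Q}$ be bounded by $\sqrt L$ and use at most $L+1$ owned rounds. Let $u_{a,Q}$ be its mean when these rounds are i.i.d. draws conditioned on $X_a\in Q$. For each $a$, with probability at least $1-T^{-4}$, the aggregate is within $L/(2\sqrt{kp_a})$ of $\sum_QP_a(Q)u_{a,Q}$.*

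*Moreover, the owner of each round is independent of that round's draw.*

*Proof.* Given a round's draw, the law of the claims does not depend on which cells were hit. This proves the last statement.

In $\mathcal C_{\rm ind}$, the quantity $\sum_bP_b(\text{cells labelled }b)$ is a sum of independent terms in $[0,B/k]$, with mean at most $1/L$. It exceeds $1/2$ with probability at most $e^{-ck}$. In the other two classes, claims never conflict. Outside this event, and given the labels, each labelled cell receives a binomial number of owned rounds with mean at least $L^2/(2B)$. By Chernoff bounds, with probability $1-o(T^{-4})$ every labelled cell receives at least $L+1$ owned rounds and $\max_Q\widehat P_a(Q)\le2B/k$.

Fix $a$. Complete the sample of every cell, labelled or not, to size $L+1$ with fictitious independent draws. On the preceding event this leaves the aggregate unchanged. Ownership depends only on the labels and the cell indices of the covariates. The completed statistics are therefore independent of each other, of the labels, and of those indices.

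Condition on indices with $\max_Q\widehat P_a(Q)\le2B/k$. The completed aggregate is a sum of independent terms with total mean $\sum_Q\widehat P_a(Q)u_{a,Q}$. Each term is bounded by $2B\sqrt L/(kp_a)$, and the total variance is at most $2BL/(kp_a)$. Since $\ln T\le\sqrt L$, Bernstein's inequality bounds the deviation by $O(L^{3/4}/\sqrt{kp_a})$ with probability $1-T^{-5}$.

Finally, Hoeffding's inequality bounds $|\sum_Q(\widehat P_a-P_a)(Q)u_{a,Q}|$ by $O(L^{3/4}/\sqrt N)$ with probability $1-T^{-5}$. ∎

**Lemma SA-4 (Exploration design; Dudík et al., 2011).** *Let $\mathcal F$ be a finite family of measurable maps from a probability space $(\Omega,m)$ to a set of size $J$. For a distribution $\rho$ on $\mathcal F$, write $\rho(y\mid x)=\rho\{g:g(x)=y\}$. Some $\rho$ satisfies $\int\rho(g(x)\mid x)^{-1}dm(x)\le J$ for all $g\in\mathcal F$.*

*Proof.* The space splits into finitely many atoms on which all the maps are constant. Discard the null atoms. Let $\mathcal F(x)=\{g(x):g\in\mathcal F\}$, and maximize $\int\sum_{y\in\mathcal F(x)}\ln\rho(y\mid x)\,dm$ over $\rho$. The maximum is finite and attained. At a maximizer, the derivative toward the point mass at $g$ is $\int[\rho(g(x)\mid x)^{-1}-|\mathcal F(x)|]\,dm$, and it must be nonpositive. ∎

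## SA2 Proofs

### SA2.1 Proof of Lemma 1

Abbreviate $M_I=M_I(\tau)$. Since $dP=w\,d\mu$, the definition of $K$ gives
$$G_Q=\frac{\sum_{I\subset Q}|M_I|^2}{L\,P(Q)^2},\qquad W_Q=\frac{\sum_{I\subset Q}\langle M_I,M_I(w\tau)\rangle}{L\,P(Q)^2},\tag{2}$$
where the sums run over all $L$ levels. In particular $G_Q\ge0$ and
$$\sum_{j<L}\sum_{I\in\mathcal I_j}|M_I|^2\le BL\,G(\tau)/k.\tag{3}$$

*Part (i).* By orthogonality,
$$\mathsf{Bias}(\tau)=\int(w-\mathsf S_0w)(\tau-\mathsf S_0\tau)\,d\mu=\int(w-\mathsf S_0w)\,\tau\,d\mu.\tag{4}$$
By Lemma SA-1(b), the middle expression is $O(h^{\alpha+\beta})=O(k^{-r_0})$.

*Part (ii).* If $\alpha\le\beta$ or $\alpha\ge d/2$, then $r_1=r_0$ and (i) applies. Otherwise let $h_*=k^{-1/(d-\alpha+\beta)}$, which lies in $[h^2,h]$. Choose $i\ge0$ with $h_*/2<h_i\le h_*$. Then $2^i<2/h\le2T$, so $i<L$. Decompose
$$w-\mathsf S_0w=\sum_{j=1}^i(\mathsf S_jw-\mathsf S_{j-1}w)+(w-\mathsf S_iw).$$
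The $j$th summand is a polynomial of size $O(h_j^\alpha)$ on each cube of $\mathcal I_j$, and the remainder is $O(h_i^\alpha)$. Insert this decomposition into (4). Lemma SA-1(c) for the summands and Lemma SA-1(d) for the remainder give
$$|\mathsf{Bias}(\tau)|\lesssim\sum_{j\le i}h_j^\alpha\sum_{I\in\mathcal I_j}|M_I|+h_i^{\alpha+\beta}.$$
Level $j$ has $h_j^{-d}$ cubes, and $2\alpha<d$. By Cauchy–Schwarz and (3), the double sum is at most $(Lh_i^{2\alpha-d})^{1/2}(BL\,G(\tau)/k)^{1/2}$. The arithmetic–geometric mean inequality now yields
$$|\mathsf{Bias}(\tau)|\le G(\tau)/L+O\big(L^3h_*^{2\alpha-d}/k+h_*^{\alpha+\beta}\big).$$
By the choice of $h_*$, we have $h_*^{2\alpha-d}/k=h_*^{\alpha+\beta}\le k^{-r_1}$.

*Part (iii).* On any cube $I$ of any level, Taylor's theorem gives
$$w=w(x_I)+\sum_{\mathbf n}c_{\mathbf n}\tilde x^{\mathbf n}+\varrho,\qquad|c_{\mathbf n}|\lesssim h,\quad|\varrho|\lesssim h^\alpha,$$
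where the sum is over total degrees from $1$ to $\lceil\alpha\rceil-1$.

Because $\Phi_I$ contains all monomials, $M_I(\tilde x^{\mathbf n}\tau)$ is a reindexed subvector of $M_I$. Its norm is thus at most $|M_I|$. Lemma SA-1(d) gives $|M_I(\varrho\tau)|\lesssim h^\alpha|M_I|+h^{\alpha+\beta}\mu(I)$. Since $w(x_I)\ge1$ and $h\le L^{-1/d}$ is small,
$$\langle M_I,M_I(w\tau)\rangle\ge\big(1-ch^{\min\{\alpha,1\}}\big)|M_I|^2-ch^{\alpha+\beta}\mu(I)|M_I|\ge\tfrac12|M_I|^2-c'h^{2(\alpha+\beta)}\mu(I)^2.$$
At each level, $\sum_{I\subset Q}\mu(I)^2\le P(Q)^2$. So (2) gives $W_Q\ge G_Q/2-c'k^{-2(\alpha+\beta)/d}$. The denominator in the definition of $r_1$ is at least $d/2$, and hence $r_1\le2(\alpha+\beta)/d$. ∎

### SA2.2 Proof of Theorem 1

If $T<16N_0$, then $T\le4\sqrt{N_0T}$ and the bound is immediate. Otherwise every epoch has $k\ge AL^3$. Thus $\eta\le1$, $\sigma_a\le2$, $p_a\le1/(AL)$ and $kp_a\ge L$, so Lemma SA-3 applies. In each epoch put
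$$\varepsilon=L^4k^{-r},\qquad\xi=\eta+\varepsilon,\qquad\bar\sigma_a=\sigma_a+\sigma_\ell.$$
Each of $N$, $\eta$ and $\varepsilon$ changes by at most a constant factor between consecutive epochs. I first treat $\mathcal C_{\rm ind}$ and $\mathcal C_{\rm com}$. Functionals of $f_a$ and $\tau_{ab}$ are computed under $(P_a,q_a)$.

**Step 1: Earnings of Procedure 4.** Write the probability of playing $a$ in round $t$ as $\frac12+\zeta_t$. The expected reward of the stage is
$$\tfrac N2(\theta_a+\theta_b)+\sum_t\mathbb E\big[\zeta_t\big(f_a(X_{a,t})-f_b(X_{b,t})\big)\big].$$
In $\mathcal C_{\rm ind}$, $X_{b,t}$ is independent of $\zeta_t$. We may therefore replace $f_b(X_{b,t})$ by $\theta_b$, and then by $z$ at a cost of at most $|z-\theta_b|/2$ per round.

Let $N_Q$ count the arrivals in cell $Q$. Conditioning on the cell indices and using (1),
$$\sum_t\mathbb E[\zeta_t\tau_{ab}(X_{a,t})]=\tfrac14\sum_Q\mathbb E\lfloor N_Q/2\rfloor\,W_Q(\tau_{ab}).$$
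Here $NP_a(Q)/4\le\mathbb E\lfloor N_Q/2\rfloor\le NP_a(Q)/2$. By Lemma 1(iii), the expected regret of the stage is at most
$$N\Big(\frac{\Delta_a+\Delta_b}2-\frac{G(\tau_{ab})}{32}+\varepsilon+\frac{|z-\theta_b|}2\Big),\tag{5}$$
where the last term is present only in $\mathcal C_{\rm ind}$.

**Step 2: The good event.** Let $g_a=G(\tau_{a\ell})$. Put $G_a=g_a+g_\ell$ for $a\ne\ell$, and $G_\ell=0$. By (1), Lemmas SA-2 and SA-3, and a union bound, the following holds in all epochs and for all arms with probability at least $1-1/T$:
$$|\hat\theta_a-\theta_a+\mathsf{Bias}(f_a)|\le\sigma_a,\qquad|\hat g_a-g_a|\le\sigma_a.$$

The total regret is the expected sum of the stages' conditional expected regrets. That sum never exceeds $T$. It therefore suffices to bound it on this event.

The functional $\mathsf{Bias}$ is linear and vanishes on constants. In both classes it follows that
$$\mathsf{Bias}(f_a)-\mathsf{Bias}(f_\ell)=\mathsf{Bias}(\tau_{a\ell})-\mathsf{Bias}(\tau_{\ell\ell}).$$
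Lemma 1(ii) then gives, for every $a$,
$$|\widehat\Delta_a-(\Delta_a-\Delta_\ell)|\le\bar\sigma_a+G_a/L+2\varepsilon,\qquad|\widehat G_a-G_a|\le\bar\sigma_a.\tag{6}$$
In $\mathcal C_{\rm ind}$ it also gives
$$|z-\theta_\ell|\le\sigma_\ell+g_\ell/L+\varepsilon.\tag{7}$$

**Step 3: Errors are small relative to the available gain.** Let $D_a'$ be the updated value of $D_a$. By (6), $D_a'\le\Delta_a+2\varepsilon$. Applying this to the previous epoch, or using $D_a=0$ in the first, we get
$$\sigma_a\le\Delta_a/L+O(\xi).\tag{8}$$

Define
$$H=\max_a(G_a-200\Delta_a),\qquad\omega=\xi+H/L.$$
Then $H\ge G_{a^\star}\ge0$. Since $\widehat\Delta_{a^\star}\ge0$, inequality (6) gives $\Delta_\ell\le\bar\sigma_{a^\star}+H/L+2\varepsilon$. Together with (8), this yields $\Delta_\ell+\sigma_\ell\lesssim\omega$. Using $G_a\le H+200\Delta_a$ in (6), we obtain for every arm
$$|\widehat\Delta_a-\Delta_a|+|\widehat G_a-G_a|+\bar\sigma_a+G_a/L\lesssim\Delta_a/L+\omega.\tag{9}$$

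For large $L$, (9) implies
$$G_a-200\Delta_a-O(\omega)\le\widehat G_a-100\widehat\Delta_a\le G_a-80\Delta_a+O(\omega).$$
The selected arm $b$ maximizes the middle expression, so
$$G_b-80\Delta_b\ge H-O(\omega).\tag{10}$$
Inequality (9) and $\Delta_a\le1$ also give
$$D_a'\ge\Delta_a/2-O(\omega).\tag{11}$$

**Step 4: Exploitation.** Suppose $b\ne\ell$. In both classes $G(\tau_{b\ell})+G(\tau_{\ell b})\ge G_b$. Add (5) for the two orders of the pair. In $\mathcal C_{\rm ind}$, also use (7), $|z-\theta_b|\le|z-\theta_\ell|+\Delta_b+\Delta_\ell$, and $g_\ell\le G_b$. The two stages cost at most
$$N\big(2\Delta_b+2\Delta_\ell+\sigma_\ell+3\varepsilon-G_b/40\big)\le N\big(-H/40+O(\omega)\big),\tag{12}$$
where the inequality uses (10). If $b=\ell$, they cost $2N\Delta_\ell$, and the same bound holds because $G_\ell=0$.

**Step 5: Exploration.** Let primes denote the next epoch. In its first two stages, each action is independent of the current draw by Lemma SA-3. The expected regret per round is thus at most $\sum_ap_a'\Delta_a+\Delta_\ell+\Delta_{\ell'}$.

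Since $(\sigma_a')^2\ge\eta'D_a'/L$, we have $p_a'D_a'\le L^3/(k'\eta')=\eta'/A$. By (11), these two stages cost $O(N\omega+N'\omega')$.

**Step 6: Summation.** The first two stages and the leftover rounds cost $O(N_0)$. Combining this with (12) and Step 5, the total is at most
$$O(N_0)+\sum_eN_e\Big(-\frac{H_e}{40}+\frac{cH_e}L+c\,\xi_e\Big).$$
For large $T$, the terms involving $H_e$ have a nonpositive sum. Since $k_e\asymp N_e/L^2$ and the $N_e$ grow geometrically,
$$N_0+\sum_eN_e\xi_e\lesssim L^{5/2}\sqrt{AT}+L^5T^{1-r}.$$
This proves the theorem for $\mathcal C_{\rm ind}$ and $\mathcal C_{\rm com}$.

In $\mathcal C_{\rm dif}$, Lemma 1(i) gives (6) with $G_a=\widehat G_a=0$ and $r=r_0$. Steps 3–6 then apply with $H=0$ and $b=\ell$. ∎

### SA2.3 Proof of Theorem 2

Take $s=\lceil\alpha\rceil$, $r=\alpha/\max\{2\alpha,d-\alpha\}$ and $\Lambda=\ln(T|\Pi|)$. Epoch $e\ge1$ has two estimation stages of length $N_e=2^{e+d}L^3$, an active set $\Pi_e$ with $\Pi_1=\Pi$, and a tolerance
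$$\delta_e=L^7\big(A\sqrt{\Lambda/N_e}+N_e^{-r}\big).$$
Then $\delta_1\ge1$, $\delta_{e+1}\ge\delta_e/2$, and $L^4k^{-r}\le\delta_e/L$. Play stops at round $T$.

**First stage.** Apply Lemma SA-4 to $\Pi_e$ under Lebesgue measure, obtaining $\rho$. In each round, play an independent draw from $\rho$. For each $\pi\in\Pi_e$ and each cell, apply Procedure 2 to the first $L+1$ arrivals, with
$$Z=R\,\mathbb 1[A_t=\pi(X)]/\rho(A_t\mid X).$$
Because the response probability is common, Lemma SA-2 applies with $f=f_\pi$. The outputs $U_Q$ satisfy $k^{-1}\sum_Q\mathbb EU_Q^2\le B^2AL$.

**Second stage.** Apply Lemma SA-4 to the maps $(x_1,x_2)\mapsto(\pi(x_1),\pi'(x_2))$, for $\pi,\pi'\in\Pi_e$, under the uniform law on $\bigcup_QQ\times Q$. Call the resulting design $\rho_2$. Each cell independently draws a pair of rules from $\rho_2$. It uses the first rule during the first half of the stage and the second rule during the second half.

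Let subscripts 1 and 2 refer to the cell's first arrival in each half. For each pair $(\pi,\pi')$, form
$$U_Q=C_1R_1C_2R_2\,K(X_1,X_2)\,\frac{\mathbb 1[A_1=\pi(X_1),\,A_2=\pi'(X_2)]}{\rho_2(A_1,A_2\mid X_1,X_2)}.$$
Then $k^{-1}\sum_Q\mathbb EU_Q^2\le B^4A^2$. Moreover, $\sum_QP(Q)\mathbb EU_Q$ is the symmetric bilinear form associated with $G$, evaluated at $(f_\pi,f_{\pi'})$.

**Accuracy.** In either stage, clip each $U_Q$ at $\pm AL\sqrt{k/\Lambda}$ and sum with weights $\widehat P(Q)$. Use zero for cells with too few arrivals.

As in Lemma SA-3, with probability $1-o(T^{-4})$ all cells have enough arrivals and $\widehat P(Q)\le2B/k$. Given such cell indices, the $U_Q$ are independent, with $|\mathbb EU_Q|\lesssim1$ and average second moment at most $A^2L^2$. Clipping changes the mean of the weighted sum by $O(AL\sqrt{\Lambda/k})$. Bernstein's inequality gives a deviation of the same order with probability $1-e^{-5\Lambda}$. Hoeffding's inequality bounds the effect of replacing $\widehat P$ by $P$ by $O(\sqrt{\Lambda/N_e})$ with the same probability.

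Expanding the bilinear form, we obtain estimates such that, with probability at least $1-1/T$, in all completed epochs and for all active rules,
$$|\widehat V(\pi)-V(\pi)+\mathsf{Bias}(f_\pi)|\le\delta_e/L,\qquad|\widehat G(\pi,\pi')-G(f_\pi-f_{\pi'})|\le\delta_e/L.$$

**Decision.** Work on this event. Suppose inductively that $\Pi_e$ contains an optimal rule and that all its rules are $\delta_e$-optimal. This holds for $e=1$. There are two cases.

*Some pair has $\widehat G(\pi,\pi')\ge100\delta_e$.* The policy stops estimating. It repeats Procedure 4 in stages of length $N_e$, treating $\pi$ and $\pi'$ as the two arms, and plays $\pi$ in any incomplete final stage. The derivation of (5) applies unchanged, since $f_\pi-f_{\pi'}\in\mathcal H(0,2B)$. Each complete stage has regret at most
$$N_e\big(\delta_e-99\delta_e/32+\delta_e/L\big)<0.$$
The incomplete stage costs at most $N_e\delta_e$.

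*No pair does.* Then $G(f_\pi-f_{\pi'})\le101\delta_e$ for all active pairs. By Lemma 1(ii), every difference of values is estimated to within $104\delta_e/L\le\delta_e/4$. The policy keeps the rules whose estimate is within $\delta_e/4$ of the largest. The optimal rule survives, and every survivor has gap at most $\delta_e/2\le\delta_{e+1}$. This continues the induction.

In each estimation round, the rule played is active and independent of that round's draw. It therefore costs at most $\delta_e$. The total regret is
$$O\Big(1+\sum_{e:N_e\le T}N_e\delta_e\Big)=O\big(L^7(A\sqrt{\Lambda T}+T^{1-r})\big).$$
The theorem follows from $\Lambda\lesssim\ln T\cdot\ln|\Pi|$. ∎

### SA2.4 Proof of Theorem 3

Each class contains all Bernoulli bandits with uninformative uniform covariates and no missingness. On these, every policy has worst-case regret at least a universal constant times $\sqrt{AT}$ when $2\le A\le T$ (Auer et al., 2002, Theorem 5.1 and its proof). It remains to treat $\alpha+\beta<d/2$.

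**Step 1: The bandits.** Split $[0,1]^d$ into $k\ge T$ cells of side $h$, where $k$ is a $d$th power to be chosen. Fix a smooth function $\psi$, supported in the interior of the left half of the unit cube, with $|\psi|\le1$, $\int\psi=0$ and $\kappa=\int\psi^2>0$. The same letter denotes its rescaled copy on a cell. Let $\delta_q=c_0h^\alpha$ and $\delta_f=c_0h^\beta$, where $c_0\le1/4$.

Each cell has parameters $(\lambda,u,v)\in[\frac12,\frac32]\times\{\pm1\}^2$. On that cell, arm 1 has
$$w=2+\delta_qu\psi,\qquad f_1=\tfrac12+\delta_fv\psi.$$
Its covariate density is $p=\lambda w/2$ on the left half and $p=2-\lambda$ on the right half. Every cell has probability $1/k$, whatever its parameters. Given the covariate, the reward is Bernoulli and independent of the response. Arms $a\ge3$ have reward zero. The remaining specifications depend on the class.

- In $\mathcal C_{\rm ind}$, $R_2=1/2$. Arms $a\ge2$ have independent uniform covariates and always respond.
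- In $\mathcal C_{\rm com}$, $R_2=1/2$. All arms have response probability $1/w$.
- In $\mathcal C_{\rm dif}$, arms $a\ge2$ always respond. The reward $R_2$ is Bernoulli with mean $f_2=\frac12+2\delta_fv\psi/w$.

The bumps have disjoint supports and, before rescaling, uniformly bounded derivatives. Assumption 2 therefore holds for a small enough $c_0$.

Put $\tau=f_1-f_2$, and let $X_t$ denote the covariate of arm 1. In $\mathcal C_{\rm dif}$ we have $\tau=\delta_q\delta_fuv\psi^2/w$, and otherwise $\tau=\delta_fv\psi$. In all three cases,
$$\theta_1-\theta_2=\frac{\kappa\delta_q\delta_f}{2k}\sum_{\text{cells}}\lambda uv,\qquad\mathsf{Regret}_T\ge T(\theta_1-\theta_2)_+-\sum_t\mathbb E\big[\mathbb 1[A_t=1]\tau(X_t)\big].\tag{13}$$

**Step 2: The prior.** Fix an integer $n\ge1$ and draw a uniform sign $\chi$. Given $\chi$, the cells are independent. In each cell, draw $i\in\{0,\dots,n\}$ with probability $\Gamma^{-1}\binom ni\lambda_i^{-2}$, where $\lambda_i=\frac12+\frac in$ and the normalizer satisfies $\Gamma\le4\cdot2^n$. Set $\lambda=\lambda_i$, draw $u$ uniformly, and set $v=\chi(-1)^iu$.

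An $n$th finite difference annihilates polynomials of degree below $n$. Hence
$$\mathbb E[uv\lambda^j\mid\chi]=0\qquad\text{for }2\le j\le n+1.\tag{14}$$
The formula for the $n$th difference of $1/x$ gives $\mathbb E[uv\lambda\mid\chi]=\chi m_n$, where
$$m_n=\frac{n!\,n^{-n}}{\Gamma\prod_{i=0}^n\lambda_i}\ge\frac{9^{-n}}6.$$
Let $\bar\Delta=\kappa m_n\delta_q\delta_f/2$. From now on, expectations include the prior. Jensen's inequality and a variance bound give
$$\mathbb E(\theta_1-\theta_2)_+\ge\bar\Delta/2,\qquad\mathbb E|\theta_1-\theta_2-\chi\bar\Delta|\le\delta_q\delta_f/\sqrt k.\tag{15}$$

**Step 3: The data hide $\chi$.** Consider any history, possibly ending with a covariate that has not yet been acted on. Its likelihood is a product over cells, times factors that do not involve the parameters. The latter include the policy's action probabilities.

A visit to the right half of a cell contributes a multiple of $2-\lambda$. A visit to the left half contributes $\lambda/2$ times one of
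$$\tfrac12\pm\delta_fv\psi,\qquad1+\delta_qu\psi,\qquad1,\qquad w,\qquad\tfrac w2\pm2\delta_fv\psi.$$
These correspond, in order, to an observed reward of arm 1, a nonresponse, a response of another arm in $\mathcal C_{\rm com}$, a covariate with no informative feedback, and a reward of arm 2 in $\mathcal C_{\rm dif}$. Each is affine in $(u,v)$.

Expand the likelihood of a cell in the basis $1,u,v,uv$. The $u$ and $v$ terms have mean zero given $\chi$. A $uv$ term requires at least two visits to the left half. If the cell has at most $n+1$ visits, the coefficient of $uv$ is thus a polynomial in $\lambda$ of degree at most $n+1$ that is divisible by $\lambda^2$. By (14), the cell's integrated likelihood does not depend on $\chi$.

Call a history *sparse* if every cell has at most $n+1$ visits, and put $\vartheta=T/k$. A history fails to be sparse with probability at most $k\vartheta^{n+2}\le T\vartheta^n$. On a sparse history, two facts hold.

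- The posterior of $\chi$ is uniform.
- The posterior of any one cell's parameters is proportional to that cell's likelihood times its marginal prior. Under the marginal prior, $\lambda,u,v$ are independent and $u,v$ are uniform.

**Step 4: Limits on personalization.** Let $n_t$ count the earlier visits to the cell of $X_t$, so that $\mathbb En_t\le\vartheta$. I claim that
$$\mathbb E\big[\mathbb 1[A_t=1]\tau(X_t)\big]\le T\vartheta^n+\begin{cases}4\delta_f^2\vartheta&\text{in }\mathcal C_{\rm ind}\text{ and }\mathcal C_{\rm com},\\ \delta_q\delta_f\vartheta&\text{in }\mathcal C_{\rm dif},\\ \delta_q\delta_f/\sqrt k&\text{for a blind policy in any class.}\end{cases}\tag{16}$$
The term $T\vartheta^n$ covers histories that are not sparse. For the first two cases, condition on a sparse history ending with $X_t$. Given this history, $A_t$ is independent of the parameters.

In the first case, $v$ enters the current cell's likelihood only through at most $n_t$ factors proportional to $1\pm2\delta_fv\psi$. Its posterior mean has absolute value at most $n_t\operatorname{artanh}(2\delta_f)\le4\delta_fn_t$. The posterior mean of $\tau(X_t)$ is therefore at most $4\delta_f^2n_t$ in absolute value.

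In the second case, if $n_t=0$, the posterior mean of $\tau(X_t)$ is proportional to the marginal prior mean of $\lambda uv$, which is zero. Otherwise use $|\tau|\le\delta_q\delta_f$ and $\mathbb P[n_t\ge1]\le\vartheta$.

For a blind policy, the left side of (16) equals $\mathbb E[\mathbb 1[A_t=1](\theta_1-\theta_2)]$. Replace $\theta_1-\theta_2$ by $\chi\bar\Delta$ using (15). The sign $\chi$ has posterior mean zero on every sparse history of the first $t-1$ rounds. This completes the proof of (16).

**Step 5: Choice of $k$ and $n$.** By (13) and (15), the prior average of $\mathsf{Regret}_T/T$ is at least $\kappa9^{-n}\delta_q\delta_f/24$ minus the right side of (16).

First take $\mathcal C_{\rm ind}$ or $\mathcal C_{\rm com}$ with $\alpha>\beta$. Let $n=\lceil4d/(\alpha-\beta)\rceil$. For a constant $M\ge1$, let $k$ be the smallest $d$th power that is at least $(MT)^{d/(d-\alpha+\beta)}$. Then
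$$\vartheta\le\frac{k^{-(\alpha-\beta)/d}}M=\frac{\delta_q}{M\delta_f},\qquad T\vartheta^n\le T^{-3},\qquad\delta_q\delta_f\asymp T^{-\frac{\alpha+\beta}{d-\alpha+\beta}}\ge T^{-1}.$$
With $M=200\cdot9^n/\kappa$, the average regret is $\gtrsim T^{1-(\alpha+\beta)/(d-\alpha+\beta)}$. Together with the $\sqrt{AT}$ bound, this proves (a) in this case, without the exponential factor.

The remaining cases are $\alpha\le\beta$, the class $\mathcal C_{\rm dif}$, and blind policies. Let $n=\lceil\sqrt{\ln T}\rceil$, and let $k$ be the smallest $d$th power that is at least $Te^{4n}$. Then $\vartheta$ and $k^{-1/2}$ are $o(9^{-n})$, and $T\vartheta^n\le T^{-3}$. Also $\delta_f\le\delta_q$ when $\alpha\le\beta$. In each case the right side of (16) is $o(\bar\Delta)$, while
$$\bar\Delta\gtrsim9^{-n}k^{-(\alpha+\beta)/d}\gtrsim T^{-r_0}e^{-c\sqrt{\ln T}}.$$
This proves the remaining regret bounds.

Finally, keep this choice of $k$ and $n$. On a sparse history $\chi$ is uniform, so any estimator has posterior mean absolute error at least $\bar\Delta$ for $\chi\bar\Delta$. By (15), its average error for $\theta_1-\theta_2$ is at least $\bar\Delta(1-T^{-3})-\delta_q\delta_f/\sqrt k\ge\bar\Delta/2$. ∎
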